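# Duality at Finite N and a Universal Inflation Law for the Linear Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear feedback particle filter (FPF), or square-root ensemble Kalman filter, is exact with infinitely many particles. With $N$ particles, the variance it reports can be arbitrarily smaller than its actual error. This paper establishes a duality for the finite-$N$ stochastic linear FPF and uses it to find how much covariance inflation prevents this failure.

At prescribed times the ensemble covariance is multiplied by $\exp(c\,\mathcal I/(N-1))$. Here $\mathcal I$ is the ensemble's own measure of the information just assimilated, and $c\,\mathcal I$ is rounded up to the next multiple of a constant $b$. Suppose $c>1$, $b>2c/(c-1)$ and $N\ge4$. Then, at each of these times and in each fixed direction, the expected ratio of squared error to ensemble variance is bounded by a constant that depends only on $c$ and $b$. This holds for every linear Gaussian model with deterministic coefficients, in any dimension, without stability or detectability assumptions. The bound fails for every $c<1$. The constant can be made $1+\varepsilon$ by taking $c$, $b$ and $N$ large in terms of $\varepsilon$ alone.

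The duality also gives a time-uniform comparison with the fading-memory Kalman filter, for $N\ge5$ and a deterministic inflation that dominates that filter's information rate per particle.

## I. Introduction

Kalman's duality identifies the error variance of a linear estimator with the cost of a control in a linear quadratic (LQ) problem [1, Ch. 7]. It explains two properties of the Kalman filter at once. The estimate is optimal, and the covariance that the filter computes is the covariance of its actual error.

Kim, Taghvaei and Mehta [2] extended this argument to particle filters. They posed one objective for the mean of the particles and another for their spread, and obtained the linear feedback particle filter (FPF) within a family of exact ensemble Kalman filters. A discrete-time version appears in [3]. These derivations take $N\to\infty$ first. A duality that accounts for finite $N$ is the first open direction listed in [2].

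At finite $N$, the agreement between spread and error breaks down. The gain is fitted to the same particles that are used to assess it, so the ensemble becomes overconfident and may stop following the observations. The usual remedy is multiplicative covariance inflation [4]. Formulae for the inflation factor have been obtained from expansions in the sampling error [5], from Bayesian modeling of that error [6], and for scalar models [7].

Rigorous long-time results depend on assumptions about the model. The continuous-time theory in [8], [9] uses stability or strong observability conditions. The covariance bounds in [10] allow unstable dynamics, for an ensemble larger than the state dimension. Small ensembles are treated in [11] for hyperbolic, detectable models without process noise. The closest predecessor is the work of Majda and Tong [12], who bound the error relative to the ensemble covariance. Their filter adds spectral projection and additive inflation, and their theorem assumes uniform observability and an effective dimension smaller than $N$.

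The goal of this paper is to find an inflation rule that prevents overconfidence for *all* linear Gaussian models at a fixed ensemble size. The filter studied is the stochastic linear FPF of [2], which simulates process noise and does not perturb the observations. The contributions are as follows.

1. **Duality.** The $N$-particle covariance is exactly dual to a single backward particle (Proposition 1). An accompanying inequality bounds the true LQ cost of the ensemble's gain in terms of the ensemble's own variance and information (Theorem 1).
2. **A sharp inflation law.** Inflating by $c>1$ times the information per particle, suitably rounded up, bounds the ratio of error to spread. The bound holds in each fixed direction at each inflation time, and does not depend on the model, the dimension or the time (Theorem 2, Corollary 1). No $c<1$ suffices (Proposition 2).
3. **Accuracy.** If a deterministic inflation dominates the information rate per particle of the corresponding fading-memory Kalman filter, the error covariance stays within a model-independent factor of that filter's covariance (Theorem 3).

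To my knowledge, no earlier result bounds the ratio of error to spread uniformly over models, dimension and time.

Sec. II describes the filter and Sec. III the duality. Secs. IV and V contain the applications. Proofs are collected in the Appendix.

## II. Preliminaries and background

Consider the model

$$
dX_t=A_tX_t\,dt+dB_t,\qquad dZ_t=C_tX_t\,dt+dW_t,\qquad X_0\sim\mathcal N(m_0,\Sigma_0),\tag{1}
$$

with $X_t\in\mathbb R^d$ and $Z_t\in\mathbb R^m$. The Wiener processes $B,W$ have covariances $Q_t\succeq0$ and $R_t\succ0$, and $X_0,B,W$ are independent. The matrices $A_t,C_t,Q_t,R_t,R_t^{-1}$ are deterministic and piecewise continuous, and $\Sigma_0\succeq0$. Nothing else is assumed about the model. Throughout,

$$
N\ge3,\qquad n:=N-1,\qquad \nu:=1+1/N,\qquad S_t:=C_t^\top R_t^{-1}C_t .
$$

**(A) Finite-$N$ stochastic FPF.** The particles start from independent copies of $X_0$ and solve

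$$
dX^i_t=A_tX^i_t\,dt+dB^i_t+\mathsf K_t\Big(dZ_t-C_t\frac{X^i_t+m^{(N)}_t}{2}\,dt\Big).\tag{2}
$$

The $B^i$ are independent copies of $B$, and $m_t^{(N)}$ is the empirical mean. In terms of the anomalies $\xi^i_t:=X^i_t-m^{(N)}_t$,

$$
P_t:=\frac1n\sum_{i=1}^N\xi_t^i\xi_t^{i\top},\qquad \mathsf K_t:=P_tC_t^\top R_t^{-1}.
$$

It is convenient to regard the initial sampling as part of the dynamics. Extend the model to $[-1,0)$ with $A=0$, $C=0$, $R=I$ and $Q=\Sigma_0$, and start the signal and all particles at $m_0$ at time $-1$.

Let $\bar B$ be the average of the $B^i$, and let $\mathcal G_t$ be the filtration of the differences $B^i-\bar B$. It is independent of $(\bar B,B,W)$.

**(B) Inflation.** An inflation is a nondecreasing, right-continuous, $\mathcal G$-adapted process $\Lambda$ that vanishes for $t\le0$. It consists of a deterministic, piecewise continuous rate $\lambda_t$ and of jumps at isolated deterministic times. The rate adds the drift $\frac12\lambda_t\xi^i_t$ to (2). A jump multiplies the anomalies by $e^{\Delta\Lambda_t/2}$. Neither operation moves the mean.

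**(C) Spread and error.** The anomalies solve a closed equation driven by the $B^i-\bar B$. By Itô's formula,

$$
dP_t=(A_tP_t+P_tA_t^\top+Q_t-P_tS_tP_t+\lambda_tP_t)\,dt+d\mathcal M_t\tag{3}
$$

between jumps, and $P_t=e^{\Delta\Lambda_t}P_{t-}$ at jumps. Here $d\mathcal M=\frac1n\sum_i(\xi^i\,dB^{i\top}+dB^i\,\xi^{i\top})$, so that for fixed $y$,

$$
d\langle y^\top\mathcal My\rangle_t=\tfrac4n\,(y^\top P_ty)(y^\top Q_ty)\,dt.\tag{4}
$$

The coefficients are locally Lipschitz, and the drift of $\operatorname{tr}P$ is bounded above by an affine function of $\operatorname{tr}P$. There is thus a unique global strong solution.

The error $e_t:=m^{(N)}_t-X_t$ solves $de=(A-PS)e\,dt+d\bar B-dB+\mathsf K\,dW$. Given $\mathcal G_\infty$, it therefore has law $\mathcal N(0,\Pi_t)$, where $\Pi_{-1}=0$ and

$$
\dot\Pi_t=(A_t-P_tS_t)\Pi_t+\Pi_t(A_t-P_tS_t)^\top+\nu Q_t+P_tS_tP_t .\tag{5}
$$

So $P_t$ is the reported covariance and $\Pi_t$ is the actual one.

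For deterministic $\Lambda$, let $\Sigma^\Lambda$ solve (3) without the martingale, starting from $\Sigma^\Lambda_{-1}=0$. This is the covariance computed by the fading-memory Kalman filter. For $\Lambda=0$ it is the Kalman covariance.

Finally, define the *ensemble information*

$$
\mathcal I_{s,t}:=\int_s^t\operatorname{tr}(S_rP_r)\,dr=\int_s^t\operatorname{tr}(C_r\mathsf K_r)\,dr .
$$

The filter can compute it online. With the Kalman covariance in place of $P$, the quantity $\mathcal I_{0,t}$ is twice the mutual information between signal and observation [13].

## III. Duality

### A. Classical duality

Fix $T$ and $a\in\mathbb R^d$. The dual control system is

$$
\dot y_t=-A_t^\top y_t+C_t^\top u_t,\qquad y_T=a .
$$

The ensemble supplies the feedback $u_t=\mathsf K_t^\top y_t$. Along this trajectory, set $\ell_t:=\nu\, y_t^\top Q_ty_t+u_t^\top R_tu_t$. Equation (5) gives $\frac{d}{dt}y_t^\top\Pi_ty_t=\ell_t$, and hence

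$$
a^\top\Pi_Ta=\int_{-1}^T\ell_t\,dt.\tag{6}
$$

Inflation acts on the dual problem as a weight $w_t:=e^{\Lambda_T-\Lambda_t}$. The weighted cost of the ensemble's control on the window $[s,T]$ is

$$
J_s:=w_s\,y_s^\top P_sy_s+\int_s^Tw_t\ell_t\,dt .
$$

At $N=\infty$ one has $J_s=a^\top P_Ta$. At finite $N$, the vector $y_t$ depends on the simulation noise after time $t$. The martingale in (3) then no longer averages out, and the identity fails.

### B. Duality for the finite-$N$ filter

The difficulty is resolved by giving the dual process noise of its own. For $\kappa\ge1$, consider the generator

$$
\mathcal D_t:=\Big(A_t^\top y-\tfrac12(y^\top Q_ty)\,y\Big)^{\!\top}\nabla_y+\frac{\kappa}{2n}\operatorname{tr}(S_t\nabla_y^2).
$$

It has the form of the equation for a single anomaly, with $A$ transposed and with $Q$ and $S$ exchanged.

**Proposition 1.** *Let $\Lambda=0$ and $\kappa=1$. Let $Y$ be the diffusion with generator $\mathcal D_t$, run backward in time from $Y_T=a$. Then*

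$$
\mathsf E\exp\Big(-\frac n2a^\top P_Ta-\frac12\mathcal I_{-1,T}\Big)=\mathsf E\exp\Big(-\frac n2\int_{-1}^TY_t^\top Q_tY_t\,dt\Big).
$$

This identity concerns only the spread. Taking $\kappa>1$ leaves room to include the actual error.

**Theorem 1.** *Let $1<\kappa<n$, and define $\theta\in(0,1)$ by*

$$
\frac1\theta=\frac1{\kappa-1}+\frac n{n-\kappa}.\tag{7}
$$

*Suppose the inflation on $(s,T]$ is deterministic. Then, for every model (1) and every $a$,*

$$
\mathsf E\Big[(1+\theta J_s)^{n/2}\exp\Big(-\frac n2a^\top P_Ta-\frac\kappa2\mathcal I_{s,T}\Big)\,\Big|\,\mathcal G_s\Big]\le1.\tag{8}
$$

Informally, the true cost can exceed the reported variance by a factor of order $e^{\kappa\mathcal I_{s,T}/n}$ at most. Both results are proved in Appendix B.

*Remark 1.* Proposition 1 is a matrix analogue of the Laplace self-duality of Feller diffusions with logistic growth [14, Thm. 3]. Randomizing a test vector in order to control a data-dependent one is also the idea behind PAC-Bayesian lower bounds for sample covariances [15].

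## IV. Calibration via duality

Theorem 1 suggests choosing the inflation in proportion to the information. Fix arbitrary deterministic times $0<t_1<t_2<\cdots\to\infty$, put $t_0=-1$, and write $\mathcal I_k:=\mathcal I_{t_{k-1},t_k}$. For constants $c,b>0$, take $\lambda\equiv0$ and

$$
\Delta\Lambda_{t_k}=\frac{b\,j_k}{n},\qquad j_k:=1+\Big\lfloor\frac{c\,\mathcal I_k}{b}\Big\rfloor.\tag{9}
$$

Thus $c\,\mathcal I_k<n\,\Delta\Lambda_{t_k}\le c\,\mathcal I_k+b$.

Let $h(t):=t-1+e^{-t}$ for $t\ge0$, and $h(t):=0$ for $t<0$. Its inverse $g$ on $[0,\infty)$ is increasing and concave with $g(0)=0$, so $g$ is subadditive. Also,

$$
g(u)\le u+\min(1,\sqrt{2u}).\tag{10}
$$

This follows from $h(t)\ge t-1$ and from $\log(1-x)\le-x-x^2/2$ on $[0,1)$.

**Theorem 2.** *Let $c>1$ and $b>2c/(c-1)$. Choose $\kappa\in(1,n)$ with $\alpha:=\kappa/c+2/b<1$, and set*

$$
M:=\frac1\theta\int_0^\infty e^{g(\alpha\tau)-\tau}d\tau\le\frac{e}{\theta(1-\alpha)},\qquad L:=32\,n\Big(b+\log\frac1\theta\Big).
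$$

*Consider the filter (2) with the inflation (9). For every model (1), every $k\ge1$, every $a\in\mathbb R^d$ and every $z\ge0$,*

$$
\mathsf P\Big(a^\top\Pi_{t_k}a>M\,e^{g(2z/n)}\;a^\top P_{t_k}a\Big)\le L\,(1+z)\,e^{-z}.\tag{11}
$$

The proof appears in Appendix C. The following consequence is stated directly in terms of the error, with the convention $0/0=0$.

**Corollary 1.** *Consider the filter (2) with the inflation (9).*

*(i) If $c>1$ and $b>2c/(c-1)$, there is a constant $M_{c,b}$, depending only on $c$ and $b$, such that for all $N\ge4$, all models (1), all $k$ and all $a$,*

$$
\mathsf E\,\frac{|a^\top e_{t_k}|^2}{a^\top P_{t_k}a}\le M_{c,b}.
$$

*(ii) For each $\varepsilon>0$ there are $c,b,N_0$, depending only on $\varepsilon$, such that for all $N\ge N_0$, all models (1), all $k$ and all deterministic $V\succeq0$,*

$$
\mathsf E\,\frac{e_{t_k}^\top Ve_{t_k}}{\operatorname{tr}(VP_{t_k})}\le1+\varepsilon .
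$$

The threshold $c=1$ cannot be lowered at any ensemble size.

**Proposition 2.** *Let $d=m=N$, $A=\frac12I$, $C=R=\Sigma_0=I$, $Q=0$ and $t_k=k$. Consider any inflation by jumps at these times with $n\,\Delta\Lambda_k\le c\,\mathcal I_k+b$, where $0\le c<1$ and $b<\infty$. Then, for each $a\ne0$, almost surely,*

$$
\liminf_{k\to\infty}\;e^{-k}\,\frac{a^\top\Pi_ka}{a^\top P_ka}>0 .
$$

*Remark 2.* The bound (11) is one-sided, and it does not say that the error is small. If $N$ is too small to track the signal, the spread grows along with the error. The direction must be fixed in advance, because $P_t$ is singular when $N\le d$. The restriction $N\ge4$ in Corollary 1 is necessary: for $C=0$, the ratio $a^\top\Pi a/a^\top Pa$ is a multiple of $1/\chi^2_n$.

*Remark 3.* The results include the discrete-time ensemble transform Kalman filter with symmetric square root and simulated process noise. Let $X_k=F_kX_{k-1}+\text{noise}$, and let $H_kX_k$ be observed with noise covariance $R_k$. Stack the states up to the time of interest, starting those with $k\ge1$ from zero. Realize cycle $k$ on two unit intervals. On the first, $dx_k=F_kx_{k-1}dt+dB$. On the second, the state is frozen and $H_kx_k$ is observed, so that (2) performs the square-root update. With $P^f_k$ the forecast covariance,

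$$
\mathcal I_k=\log\det\big(I+R_k^{-1}H_kP^f_kH_k^\top\big).
$$

The critical inflation factor $e^{\mathcal I_k/n}$ is exactly the one that gives the ensemble transform determinant one.

## V. Accuracy via duality

Large enough inflation could make a filter cautious but useless. The next two results show that, when $N$ is adequate, the filter is comparable to a fading-memory Kalman filter. Their proofs appear in Appendix F.

**Theorem 3.** *Let $N\ge5$ and $c>1$. Suppose $\Lambda$ is deterministic and*

$$
\lambda_t\ge\frac cn\operatorname{tr}(S_t\Sigma^\Lambda_t)\qquad\text{for all }t.\tag{12}
$$

*Choose $1<\kappa<\min(c,n-2)$, put $\eta:=n-2-\kappa$, and choose $0<\beta<\eta/2$. Then, for all $T$,*

$$
\mathsf E[e_Te_T^\top]\preceq M'\,\Sigma_T^\Lambda,\qquad M':=\frac1{\theta\beta}\Big(\frac{(1-2\beta/\eta)^{-\eta/2}}{1-\kappa/c}-1\Big).
$$

For $\kappa=\min(3,1+c)/2$ and $\beta=1/8$, the constant $M'$ is bounded in terms of $c$ alone. For large $\mu:=\min(c,n)$, the choice $\kappa=1/\beta=\mu^{1/3}$ gives $M'=1+O(\mu^{-1/3})$.

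*Remark 4.* For a constant rate $\lambda$, condition (12) reads $n\ge(c/\lambda)\sup_t\operatorname{tr}(S_t\Sigma^\Lambda_t)$. The ensemble size must exceed $c$ times the information received during one memory time $1/\lambda$.

The adaptive rule (9) needs no knowledge of $\Sigma^\Lambda$. Under a similar condition, it stays within a given inflation budget for a time exponential in $N$.

**Proposition 3.** *Let $\delta$ be a positive integer multiple of $b/n$, and let $\bar\Lambda$ consist of a jump $\delta$ at each $t_k$. Suppose that*

$$
\int_{t_{k-1}}^{t_k}\operatorname{tr}(S_t\Sigma_t^{\bar\Lambda})\,dt\le \frac{n\delta}{2c}\qquad\text{for all }k.
$$

*Let $E_k$ be the event that the first $k$ jumps in (9) are at most $\delta$. Then*

$$
\mathsf P(E_k)\ge1-k\,e^{-n\delta/(2c)},\qquad\mathsf E[P_{t_k}\mathbf 1_{E_k}]\preceq\Sigma^{\bar\Lambda}_{t_k}.
$$

## VI. Conclusion and directions for future work

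The stochastic linear FPF has a dual process at finite $N$. The resulting inequality identifies the ensemble information per particle as the critical inflation for preventing overconfidence over the class of linear Gaussian models.

Three questions remain open. The first is the borderline case $c=1$, together with the need for rounding in (9). The second is the extension to the filters of [2] that perturb the observations, whose additional noise is not matched by the dual generator used here. The third is the effect of localization, which might allow a local information to replace $\mathcal I_k$.

## References

[1] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[2] J. W. Kim, A. Taghvaei and P. G. Mehta, "Derivation and extensions of the linear feedback particle filter based on duality formalisms," arXiv:1804.04199.

[3] J. W. Kim, "A unified control theory derivation of discrete-time linear ensemble Kalman filters," arXiv:2604.16458.

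[4] J. L. Anderson and S. L. Anderson, "A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts," *Mon. Weather Rev.*, vol. 127, 1999.

[5] W. Sacher and P. Bartello, "Sampling errors in ensemble Kalman filtering. Part I: Theory," *Mon. Weather Rev.*, vol. 136, 2008.

[6] M. Bocquet, "Ensemble Kalman filtering without the intrinsic need for inflation," *Nonlin. Processes Geophys.*, vol. 18, 2011.

[7] A. A. Popov and A. Sandu, "An explicit probabilistic derivation of inflation in a scalar ensemble Kalman filter for finite step, finite ensemble convergence," arXiv:2003.13162.

[8] P. Del Moral and J. Tugaut, "On the stability and the uniform propagation of chaos properties of ensemble Kalman–Bucy filters," arXiv:1605.09329.

[9] A. N. Bishop and P. Del Moral, "On the mathematical theory of ensemble (linear-Gaussian) Kalman–Bucy filtering," arXiv:2006.08843.

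[10] P. Del Moral, B. Nasri and B. Rémillard, "Fluctuations and long-time stability of multivariate ensemble Kalman filters," arXiv:2601.17392.

[11] X. Cheng, D. Sanz-Alonso and N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927.

[12] A. J. Majda and X. T. Tong, "Performance of ensemble Kalman filters in large dimensions," arXiv:1606.09321.

[13] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[14] M. Hutzenthaler and A. Wakolbinger, "Ergodic behavior of locally regulated branching populations," *Ann. Appl. Probab.*, vol. 17, 2007.

[15] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Relat. Fields*, vol. 166, 2016.

[16] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

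## Appendix

Throughout, $p:=n/2$. Time indices are omitted where they are clear.

### A. Preliminary estimates

**Removing a deterministic inflation.** Suppose the inflation on $(s,T]$ is deterministic. The vectors $\sqrt{w_t}\,\xi^i_t$ are continuous. They solve the anomaly equation without inflation for the coefficients $(A,C,wQ,wR)$.

This change leaves $\mathsf K_t$, $\mathcal I_{s,T}$ and $P_T$ unchanged, and it turns $J_s$ into the unweighted cost of the new model. Statements about these quantities may therefore be proved with $\Lambda=0$. Conditioning on $\mathcal G_s$ amounts to starting from deterministic anomalies at time $s$.

**Lemma 1.** *Start from deterministic anomalies at time $s$, with a deterministic inflation. Let $\Sigma$ solve (3) without the martingale, with $\Sigma_s=P_s$, and put $v:=a^\top\Sigma_Ta$. Then:*

1. *$J_s\ge v$.*
2. *$\mathsf E(a^\top P_Ta)^j\le v^j\,\mathsf E(\chi_n^2/n)^j$ for $j=1,2,\dots$*
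3. *$\mathsf E\,e^{\mathcal I_{r,T}}\le\exp\int_r^T\operatorname{tr}(S_t\Sigma_t)\,dt$ for $s\le r\le T$.*

*Parts 2 and 3 remain true, with the same $\Sigma$, if the anomalies are also multiplied by adapted factors in $[0,1]$ at finitely many fixed times.*

The case $j=1$ of part 2 is the known downward bias of the ensemble covariance [9].

*Proof.* Take $\Lambda=0$. Part 1 holds because $\nu\ge1$ and $v$ is the minimum over all controls of $y_s^\top P_sy_s+\int_s^T(y^\top Qy+u^\top Ru)\,dt$ [1, Ch. 7].

For the other parts, let the deterministic vector or matrix $\Phi$ solve $\dot\Phi=-(A-\Sigma S)^\top\Phi$. By (3),

$$
d(\Phi^\top P\Phi)=\Phi^\top\big[Q+\Sigma S\Sigma-(P-\Sigma)S(P-\Sigma)\big]\Phi\,dt+\Phi^\top d\mathcal M\,\Phi.\tag{13}
$$

Likewise, $\frac d{dt}\Phi^\top\Sigma\Phi=\Phi^\top(Q+\Sigma S\Sigma)\Phi$.

*Part 2.* Take $\Phi_T=a$, and put $x_t=\Phi^\top P\Phi$ and $v_t=\Phi^\top\Sigma\Phi$. The drift of $x_t$ is at most $\dot v_t$. By (4), its quadratic variation has rate at most $4x_t\dot v_t/n$. Itô's formula, localization and Fatou's lemma give

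$$
\mathsf Ex_t^j\le v_s^j+j\Big(1+\frac{2(j-1)}n\Big)\int_s^t\dot v_r\,\mathsf Ex_r^{j-1}dr .
$$

By induction, $\mathsf Ex_t^j\le v_t^j\prod_{i=0}^{j-1}(1+2i/n)$, which is the claim.

*Part 3.* Two determinants appear below. For each, the Itô correction equals the determinant times

$$
\tfrac12\big[(\operatorname{tr}G\,d\mathcal M)^2-\operatorname{tr}(G\,d\mathcal M\,G\,d\mathcal M)\big]=\tfrac1n\big[\operatorname{tr}(GPGQ)-\operatorname{tr}(GP)\operatorname{tr}(GQ)\big]dt\le0,\tag{14}
$$

for a suitable $G\succeq0$.

Let $\Omega\succeq0$ solve the control Riccati equation $-\dot\Omega=A^\top\Omega+\Omega A+S-\Omega Q\Omega$ with $\Omega_T=0$. The drift of $\Omega P$ is

$$
(\Omega PA^\top-A^\top\Omega P)+\Omega Q(I+\Omega P)-(I+\Omega P)SP .
$$

Apply (14) with $G=(I+\Omega P)^{-1}\Omega$. It follows that the positive process

$$
\exp\Big(\mathcal I_{r,t}+\int_t^T\operatorname{tr}(Q\Omega)\Big)\det(I+\Omega_tP_t),\qquad r\le t\le T,
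$$

is a supermartingale. The same expression with $\Sigma$ in place of $P$ throughout is constant. It therefore suffices to prove $\mathsf E\det(I+\Omega_rP_r)\le\det(I+\Omega_r\Sigma_r)$.

For this, take $\Phi_r=\Omega_r^{1/2}$ and define, on $[s,r]$,

$$
H_t:=I+\int_t^r\Phi^\top(Q+\Sigma S\Sigma)\Phi+\Phi_t^\top P_t\Phi_t .
$$

By (13), the drift of $H$ is negative semidefinite. By (14) with $G=\Phi H^{-1}\Phi^\top$, the process $\det H_t$ is a supermartingale. Its endpoint values are $\det H_s=\det(I+\Omega_r\Sigma_r)$ and $\det H_r=\det(I+\Omega_rP_r)$, which proves the claim.

Finally, $x_t$ and both determinants are increasing functions of $P_t$. Shrinking the anomalies therefore preserves all these inequalities. ∎

### B. Proof of Theorem 1 and Proposition 1

Take $\Lambda=0$ and deterministic anomalies at time $s$. Let $\Gamma$ solve (5) with $\Gamma_s=P_s$, so that $J_s=a^\top\Gamma_Ta$. For a fixed vector $y$, define

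$$
\pi:=y^\top Py,\qquad U:=1+\theta\,y^\top\Gamma y,\qquad F(y,P,\Gamma):=U^pe^{-p\pi}.
$$

**Step 1: Comparison of generators.** Let $\mathcal L$ be the generator of $(P,\Gamma)$, and write

$$
q:=y^\top Qy,\qquad\omega:=\frac{\theta\,\Gamma y}U-Py,\qquad\gamma:=\frac{\theta S^{1/2}\Gamma y}U,\qquad\psi:=S^{1/2}Py .
$$

Equations (3)–(5) give

$$
\frac{\mathcal LF}{pF}=2y^\top A\omega+q\Big(\frac{\theta\nu}U-1+\pi\Big)-2\psi^\top\gamma+\Big(1+\frac\theta U\Big)|\psi|^2.\tag{15}
$$

The term $q\pi$ is the Itô correction from (4). The derivatives in $y$ are

$$
\nabla F=2pF\omega,\qquad\nabla^2F=2pF\Big(n\,\omega\omega^\top+\frac{\theta\Gamma}U-\frac{2\theta^2\Gamma yy^\top\Gamma}{U^2}-P\Big).
$$

Since $y^\top\omega=1-1/U-\pi$ and $S^{1/2}\omega=\gamma-\psi$,

$$
\frac{\mathcal DF}{pF}=2y^\top A\omega+q\Big(\frac1U-1+\pi\Big)+\kappa|\gamma-\psi|^2+\frac\kappa n\Big(\frac{\theta\operatorname{tr}(S\Gamma)}U-2|\gamma|^2-\operatorname{tr}(SP)\Big).\tag{16}
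$$

By (7), $1/\theta\ge n/(n-1)\ge\nu$. Also, $y^\top\Gamma S\Gamma y\le(y^\top\Gamma y)\operatorname{tr}(S\Gamma)$, which gives $|\gamma|^2\le\theta\operatorname{tr}(S\Gamma)/U$. Subtracting (15) from (16) and using $U\ge1$,

$$
\frac{\mathcal DF-\mathcal LF}{pF}+\frac\kappa n\operatorname{tr}(SP)\ \ge\ (\kappa-1)|\gamma-\psi|^2+\Big(1-\frac\kappa n\Big)|\gamma|^2-\theta|\psi|^2 .
$$

The right side is nonnegative, by $|\psi|\le|\gamma-\psi|+|\gamma|$, the Cauchy–Schwarz inequality and (7). Hence

$$
\mathcal LF-\frac\kappa2\operatorname{tr}(SP)\,F\le\mathcal DF.\tag{17}
$$

**Step 2: Averaging.** For $r_0>0$, introduce the continuous nonincreasing cutoff $\chi_t:=(1-r_0^{-1}\sup_{s\le r\le t}\|P_r\|)_+$. Set

$$
f(t,y):=\mathsf E\big[\chi_t\,e^{-\kappa\mathcal I_{s,t}/2}F(y,P_t,\Gamma_t)\big].
$$

On $\{\chi_t>0\}$, both $P_t$ and $\Gamma_t$ are bounded by a deterministic constant. Thus $f$ and its $y$-derivatives are jointly continuous, and $f\le\text{const}\cdot(1+|y|^2)^p$.

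The coefficients of $\mathcal D$ are deterministic, so $\mathcal D$ commutes with the expectation. Itô's formula and (17) then give

$$
f(t',y)-f(t,y)\le\int_t^{t'}\mathcal D_rf(r,y)\,dr,\qquad s\le t\le t'\le T.
$$

Moreover, $f(s,y)\le((1+\theta\pi)e^{-\pi})^p\le1$.

**Step 3: Maximum principle.** Let $\Psi(t,y):=e^{k_0t}(1+|y|^2)^{p+1}$. The cubic drift in $\mathcal D$ points inward, so $\partial_t\Psi-\mathcal D\Psi\ge\Psi$ on $[s,T]$ when $k_0$ is large.

For $\epsilon>0$, the function $\tilde f:=f-1-\epsilon\Psi$ is negative at $t=s$. It is also negative for large $|y|$, uniformly in $t$. Suppose it first vanishes at $(t^*,y^*)$. Then, for $t<t^*$,

$$
0<\tilde f(t^*,y^*)-\tilde f(t,y^*)\le\int_t^{t^*}(\mathcal D_r\tilde f-\epsilon\Psi)(r,y^*)\,dr .
$$

Since $y^*$ maximizes $\tilde f(t^*,\cdot)$, the integrand has a strictly negative limit as $r\uparrow t^*$. This is a contradiction, so $\tilde f<0$ everywhere. Letting $\epsilon\downarrow0$ and then $r_0\uparrow\infty$ proves (8).

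**Step 4: Proposition 1.** With $\theta=0$ and $\kappa=1$, formulas (15) and (16) give the equality

$$
\mathcal LF-\tfrac12\operatorname{tr}(SP)F=\mathcal DF-pqF .
$$

By Lemma 1, the moments of $P_t$ are locally bounded, so no cutoff is needed. The bounded function $f(t,y)=\mathsf E\exp(-p\,y^\top P_ty-\frac12\mathcal I_{-1,t})$ is smooth in $y$. It solves $\partial_tf=\mathcal Df-pqf$ with $f(-1,\cdot)=1$. The inward cubic drift ensures that $Y$ does not explode, and the Feynman–Kac formula gives the result. ∎

### C. Proof of Theorem 2

The proof has three steps. Step 1 converts (8) into a bound on a ratio. Step 2 extends this bound to adaptive inflation. Step 3 averages over time windows. Here $\pi:=a^\top P_Ta$.

**Step 1: One window.** Assume the setting of Lemma 1. For $x,z\ge0$ and $t:=g((\kappa x+2z)/n)$, the claim is

$$
\mathsf P\big(\theta J_s>e^t\pi,\ \mathcal I_{s,T}\le x\big)\le e^{-z}\Big[5+2n\Big(z+t+\log\frac1\theta\Big)\Big].\tag{18}
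$$

First, for any $\varrho>0$ and real $t'$,

$$
\mathsf P\big(\pi\le\varrho,\ \theta J_s\ge e^{t'}\varrho,\ \mathcal I_{s,T}\le x\big)\le e^{\kappa x/2-p\,h(t')}.\tag{19}
$$

This is trivial for $t'\le0$. For $t'>0$, apply (8) to $\sqrt\beta\,a$ with $\beta=(1-e^{-t'})/\varrho$, and use Markov's inequality. The right side of (19) equals $e^{-z}$ at $t'=t$. Since $h$ is 1-Lipschitz, it is at most $e^{1-z}$ at $t'=t-1/p$.

If $v=0$, then $\pi=0$ almost surely, and (18) follows from (19) as $\varrho\downarrow0$. If $v>0$, split the event in (18) according to the value of $\pi$.

- If $\pi\le\theta e^{-t}v$, use $J_s\ge v$ and (19) with $\varrho=\theta e^{-t}v$. The contribution is at most $e^{-z}$.
- If $\pi>e^zv$, use $\mathsf E\pi\le v$. The contribution is at most $e^{-z}$.
- The remaining values are covered by at most $1+p(z+t+\log\frac1\theta)$ intervals $(\varrho e^{-1/p},\varrho]$. On each, $\theta J_s>e^{t-1/p}\varrho$, so each contributes at most $e^{1-z}$.

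Adding these contributions proves (18).

**Step 2: All windows and schedules.** Let $T=t_k$. This step is a union bound weighted by description length, a device familiar from [16].

Fix $0\le l<k$ and positive integers $(i_{l+1},\dots,i_k)$ with sum $\sigma$. Consider the ensemble that agrees with the actual one through time $t_l$ and then uses the deterministic jumps $b\,i_{l+1}/n,\dots,b\,i_k/n$, with the same noise. By pathwise uniqueness, the two ensembles coincide up to time $T$ on the event $\{j_{l+1}=i_{l+1},\dots,j_k=i_k\}$. On that event, (9) gives

$$
\Lambda_T-\Lambda_{t_l}=b\sigma/n,\qquad\mathcal I_{t_l,T}\le b\sigma/c .
$$

Apply (18) to the modified ensemble, conditionally on $\mathcal G_{t_l}$, with $x=b\sigma/c$ and with $z+\sigma$ in place of $z$. Then

$$
t=g(\alpha b\sigma/n+2z/n)\le1+b\sigma/2+z .
$$

Since $b>2$ and $n\ge2$, the bracket in (18) is at most $6n(b+\log\frac1\theta)\,\sigma(1+z)$.

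There are at most $2^{\sigma-1}$ choices of $(l,i_{l+1},\dots,i_k)$ with sum $\sigma$, and

$$
6\sum_{\sigma\ge1}\sigma2^{\sigma-1}e^{-\sigma}=\frac{6e}{(e-2)^2}<32 .
$$

Hence, outside an event of probability at most $L(1+z)e^{-z}$, the actual filter satisfies

$$
\theta J_{t_l}\le\pi\,\exp g\big(\alpha(\Lambda_T-\Lambda_{t_l})+2z/n\big)\qquad\text{for all }l<k.\tag{20}
$$

**Step 3: Averaging over windows.** Let $s(\tau):=\min\{t\ge-1:\Lambda_T-\Lambda_t\le\tau\}$. By (6) and Fubini's theorem,

$$
a^\top\Pi_Ta=\int_0^\infty e^{-\tau}\int_{s(\tau)}^Tw_t\ell_t\,dt\,d\tau.\tag{21}
$$

If $s(\tau)=T$, the inner integral vanishes. Otherwise $s(\tau)=t_l$ for some $l<k$ with $\Lambda_T-\Lambda_{t_l}\le\tau$, and the inner integral is at most $J_{t_l}$. On the event (20), it is therefore at most $\theta^{-1}\pi\,e^{g(\alpha\tau)+g(2z/n)}$, because $g$ is increasing and subadditive. Integrating in $\tau$ proves (11). The stated bound on $M$ follows from (10). ∎

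### D. Proof of Corollary 1

Let $\rho(a):=a^\top\Pi_{t_k}a/a^\top P_{t_k}a$, which is almost surely finite by (11). Put $\zeta:=p\,h(\log(\rho/M))$. Then $\rho\le Me^{g(2\zeta/n)}$ and $\mathsf P(\zeta>z)\le L(1+z)e^{-z}$. Integrating this tail gives

$$
\mathsf Ee^{2\zeta/3}\le1+8L .
$$

**(i)** Conditioning on $\mathcal G_\infty$ shows that the expectation in question is $\mathsf E\rho$. For $n\ge3$, (10) and Jensen's inequality give $\mathsf E\rho\le eM(1+8L)^{3/n}$. Fix $\kappa\in(1,2)$ with $\alpha<1$, depending only on $c$ and $b$. Then $1/\theta\le3+1/(\kappa-1)$, so the bound is uniform in $n$.

**(ii)** For $\delta>0$, (10) gives $g(u)\le(1+1/\delta)u+\delta/2$. With $q:=n\delta/(3+3\delta)$, it follows that

$$
\mathsf E\rho(a)^q\le(Me^{\delta/2})^q(1+8L)\qquad\text{for every }a.
$$

Now draw $a\sim\mathcal N(0,V)$ independently. Then $\mathsf E_a[a^\top Pa]=\operatorname{tr}(VP)$ and $\mathsf E_a(a^\top Pa)^2\le3(\operatorname{tr}VP)^2$. For $q\ge2$, Hölder's inequality and interpolation between these two moments give

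$$
\operatorname{tr}(V\Pi)=\mathsf E_a[\rho(a)\,a^\top Pa]\le\big(3\,\mathsf E_a\rho(a)^q\big)^{1/q}\operatorname{tr}(VP).
$$

The expectation in (ii) is thus at most $Me^{\delta/2}(3+24L)^{1/q}$.

For fixed $\kappa,c,b,\delta$, this bound converges as $n\to\infty$ to

$$
\frac{\kappa}{\kappa-1}\,e^{\delta/2}\int_0^\infty e^{g(\alpha\tau)-\tau}d\tau .
$$

The integral tends to one as $\alpha\to0$. Choose $\kappa$ large and $\delta$ small, then $c$ and $b$ large, and finally $N_0$. ∎

### E. Proof of Proposition 2

For $t\ge0$, one has $\dot P=P-P^2$ between jumps. The eigenvectors and the kernel of $P$ are therefore constant, and $P$ has rank $n$ almost surely.

An eigenvalue that starts a unit interval at the value $\mu$ has integral $\log(1+(e-1)\mu)$ over that interval. Just before the next jump it is smaller than $e/(e-1)<2$. Consequently,

$$
\mathcal I_k\le n\log(1+2\|P_{k-1}\|),\qquad\|P_k\|\le2e^{b/n}(1+2\|P_{k-1}\|)^c .
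$$

Since $c<1$, the sequence $\|P_k\|$ is bounded.

Let $v$ be a unit vector in the kernel of $P_0$. By (5), $\Pi_tv=\nu e^tv$, and so $a^\top\Pi_ka\ge e^k(a^\top v)^2$. The kernel is a uniformly distributed line, so $a^\top v\ne0$ almost surely. ∎

### F. Proof of Theorem 3 and Proposition 3

**Theorem 3.** Fix $a$ and any $v>a^\top\Sigma^\Lambda_Ta$, and put $\pi=a^\top P_Ta$. Let $\Xi$ be the integrand in (8) for the vector $\sqrt{\beta/v}\,a$, so that $\mathsf E\,\Xi\le1$. Then

$$
1+\frac{\theta\beta}vJ_s=\Xi^{2/n}\,\big(e^{\mathcal I_{s,T}}\big)^{\kappa/n}\,\big(e^{n\beta\pi/(\eta v)}\big)^{\eta/n},
$$

and the three exponents add up to one. Lemma 1, started at time $-1$, and condition (12) give

$$
\mathsf Ee^{\mathcal I_{s,T}}\le e^{n(\Lambda_T-\Lambda_s)/c},\qquad\mathsf Ee^{n\beta\pi/(\eta v)}\le(1-2\beta/\eta)^{-n/2}.
$$

By Hölder's inequality at $s=s(\tau)$,

$$
1+\frac{\theta\beta}v\,\mathsf EJ_{s(\tau)}\le e^{\kappa\tau/c}(1-2\beta/\eta)^{-\eta/2}.
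$$

Integrate against $e^{-\tau}d\tau$ and use (21), which holds for any inflation. The result is $\mathsf E\,a^\top\Pi_Ta\le M'v$. Letting $v\downarrow a^\top\Sigma_T^\Lambda a$ completes the proof. ∎

**Proposition 3.** Consider the filter in which the jumps (9) are capped at $\delta$. It is obtained from the inflation $\bar\Lambda$ by additional shrinking of the anomalies, so parts 2 and 3 of Lemma 1 apply with $\Sigma=\Sigma^{\bar\Lambda}$.

The capped and uncapped filters agree until the first index $i$ at which $\mathcal I_i\ge n\delta/c$. For the capped filter, part 3 and Markov's inequality bound the probability of this event by $e^{-n\delta/(2c)}$ for each $i$. A union bound gives the first claim. On $E_k$ the two filters agree through time $t_k$, and part 2 with $j=1$ gives the second claim. ∎
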